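# Compactly Supported Covariances for Distribution Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary Gaussian processes indexed by distributions on the line are usually built from completely monotone functions of the squared Wasserstein distance. Such covariances never vanish. We ask whether a covariance that depends only on this distance can have compact support. On the distributions whose centred moment of order $p$ is bounded by a given constant, we show that it can if and only if $p>2$, and that every range is then possible. We also find the smoothness that positive definiteness imposes on these classes. Away from the origin every such covariance is Gevrey of order two, and every Gevrey function of order two with a small enough constant is locally a covariance. The construction extends to all Gaussian bounded subsets of a Hilbert space.

## I. Introduction

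Kriging from $n$ observations requires solving a dense linear system of size $n$. A standard remedy is covariance tapering [2], [3]: the covariance is multiplied by a compactly supported positive definite function of the distance, which makes the system sparse. On $\mathbb R^d$ many such functions are known [4].

Bachoc, Gamboa, Loubes and Venet [1] extended Kriging to inputs that are probability distributions on $\mathbb R$. Their stationary covariances are completely monotone functions of $W_2^2$, where $W_2$ is the quadratic Wasserstein distance. They mention tapering as a way to lower the cost of their method. This leads to a question which, to our knowledge, has not been raised: *is there a taper for the Wasserstein distance?*

The classical theory suggests not. Schoenberg [5] proved that a radial positive definite function on $\mathbb R^d$ has $\lfloor (d-1)/2\rfloor$ derivatives away from the origin. Sharpness and spherical analogues are studied in [6]–[8]. A function that is valid in every dimension is a mixture of Gaussians, so it is analytic away from the origin and cannot have compact support. This excludes tapers on a Hilbert space (see also [9]). The same obstruction applies to the whole Wasserstein space.

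However, the inputs in the asymptotic theory and in the simulations of [1] have supports of bounded length. Such a class contains Euclidean balls of every dimension, but their radii shrink, and Schoenberg's theorem does not apply. Radial functions on finite-dimensional domains are studied in [10]. In infinite dimension, the closest result we know is due to Meckes [11]. His theorem that Gaussian bounded sets have finite magnitude says that $e^{-\|x-y\|}-c$ is positive definite on such a set for some $c>0$. This function is not a positive mixture of Gaussians, but it is still analytic.

In this paper we show that a bound on a moment of any order $p>2$ removes the constraint of analyticity, and we identify the constraint that replaces it. For example, consider
$$
\exp\Big(-aW_2-\frac{b}{(R^2-W_2^2)^{\beta}}\Big)\,\mathbf 1_{\{W_2<R\}}. \tag{1}
$$
For every range $R$, this is a covariance for some $a,b>0$ if and only if $\beta\ge1$.

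Section II fixes the notation. Section III states the results and explains the proofs, and Section IV gives an application to regression. Complete proofs are in the appendix.

## II. Generalities

*a) Moment classes.* Let $Q_\mu$ be the quantile function of $\mu$ and $m(\mu)$ its mean. Recall that $W_2(\mu,\nu)=\|Q_\mu-Q_\nu\|_{L^2(0,1)}$. For $2\le p\le\infty$ and $M>0$, set
$$
\mathcal W_{p,M}=\{\mu:\ \|Q_\mu-m(\mu)\|_{L^p(0,1)}\le M\}.
$$
The mean is unrestricted. The smallest of these classes, $\mathcal W_{\infty,M}$, contains every distribution carried by an interval of length $M$.

Let $\Phi_{p,M}$ be the set of continuous $f:[0,\infty)\to\mathbb R$ such that $f(W_2^2)$ is positive definite on $\mathcal W_{p,M}$. A *taper* is a nonzero element of $\Phi_{p,M}$ with compact support.

*b) Comparison of kernels.* For a complex kernel $A$ and finitely supported complex functions $c,c'$, write
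$$
A[c,c']=\sum_{x,y} c(x)\overline{c'(y)}A(x,y),\qquad A[c]=A[c,c].
$$
We write $A\preceq P$ if $P-A$ is positive definite. For $P$ positive definite, we write $A\ll P$ if $|A[c,c']|^2\le P[c]P[c']$ for all $c,c'$.

The relation $A\ll P$ means that $\begin{pmatrix}P&A\\A^*&P\end{pmatrix}$ is positive definite. It is therefore preserved by sums, by integrals and, by Schur's theorem, by products. For Hermitian $A$ it is equivalent to $-P\preceq A\preceq P$. In general, $|A[c]|\le P[c]$ for all $c$ implies $A\ll2P$, by polarization.

*c) Gevrey functions.* Let $\mathcal G^\sigma_B(J)$ be the set of real smooth functions such that
$$
\sup_J|f^{(k)}|\le C_f\,B^k\,k!^{\sigma}\qquad\text{for all }k\ge0.
$$
By Leibniz's rule, $\mathcal G^\sigma_B\cdot\mathcal G^\sigma_{B'}\subset\mathcal G^\sigma_{B+B'}$. For $\sigma>1$ and any $B>0$, the class $\mathcal G_B^\sigma(\mathbb R)$ contains cutoff functions equal to $1$ on a given compact set and supported in a given neighbourhood of it [12, Ch. 1].

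*d) Matérn functions.* For a smoothness $\kappa>0$ and an inverse length $a>0$, set
$$
f_a(s)=\int_0^\infty e^{-vs/2}\rho_a(v)\,dv,\qquad \rho_a(v)=v^{-1-\kappa}e^{-a^2/(2v)}.
$$
Up to a constant factor, $f_a(r^2)$ is the Matérn covariance $(ar)^\kappa K_\kappa(ar)$. For $\kappa=1/2$ it is proportional to $e^{-ar}$.

## III. Stationary covariances on moment classes

Throughout this section, $\bar R=\max(R,M)$.

### A. Existence of tapers

**Theorem III.1.** *Let $p>2$ and $\kappa>0$. There is $c=c(p,\kappa)>0$ with the following property. Let $\chi\in\mathcal G^2_{c/(M\bar R)}(\mathbb R)$ be supported in $[-R^2,R^2]$, with $\chi(0)=1$, and let $0<\varepsilon<1$. For all large enough $a$, we have on $\mathcal W_{p,M}$*
$$
(1-\varepsilon)f_a(W_2^2)\ \preceq\ (f_a\chi)(W_2^2)\ \preceq\ (1+\varepsilon)f_a(W_2^2). \tag{2}
$$
*In particular, $\Phi_{p,M}$ contains tapers of arbitrarily small range.*

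A bound on the variance alone is not enough, as a short argument from Schoenberg's theorem shows.

**Proposition III.2.** *Every $f\in\Phi_{2,M}$ is analytic on $(0,\infty)$. Hence $\Phi_{2,M}$ contains no taper.*

### B. Exact regularity

The Gevrey condition in Theorem III.1 reflects a constraint that all covariances satisfy.

**Theorem III.3.** *Let $2\le p\le\infty$ and $0<r<R$. Every $f\in\Phi_{p,M}$ belongs to $\mathcal G^2_{300/(Mr)}([r^2,R^2])$. If $f$ vanishes on $[R^2,\infty)$, then*
$$
f(R^2-x)=O\big(e^{-MR/(1200x)}\big)\qquad\text{as }x\downarrow0. \tag{3}
$$

Up to the value of the constant, there is no other local constraint.

**Theorem III.4.** *Let $p>2$. There is $c_p>0$ with the following property. Let $0<r<R$, let $\phi\in\mathcal G^2_{c_p/(M\bar R)}([r^2,R^2])$, and let $J\subset(r^2,R^2)$ be compact. Then some taper in $\Phi_{p,M}$ coincides with $\phi$ on $J$.*

Thus Gevrey order two plays the role that $\lfloor(d-1)/2\rfloor$ derivatives play on $\mathbb R^d$. At distances $r\ge M$, the two theorems also agree on the order $1/(Mr)$ of the Gevrey constant.

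**Corollary III.5.** *Let $p>2$ and $b,\beta,R>0$, and consider the kernel (1) on $\mathcal W_{p,M}$.*

1. *If $\beta<1$, or if $\beta=1$ and $b<MR/1200$, it is not positive definite for any $a$.*
2. *If $\beta>1$, or if $\beta=1$ and $b\ge C_pM\bar R$, it is positive definite for all large $a$. Here $C_p$ depends only on $p$.*

### C. Ideas of proof

For Theorem III.3, we place a $d$-dimensional cube in $\mathcal W_{\infty,M}$ and find a combination of the values of the process on its vertices that has variance $2^{-d}f(0)$. Its covariance with a translated input detects the oscillations of $f$ at frequencies of order $d^2$.

The existence results come from a statement about a subset $K$ of a real separable Hilbert space. Let $g$ be the isonormal Gaussian process. For finite $S$, set $w_S(g)=\max_{x,y\in S}|g(x-y)|$.

**Condition III.6.** There are $L<\infty$ and $\alpha\in[2/3,1]$ such that, for all finite $S\subset K$ and all $t\ge1$,
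$$
\mathbb E\,w_S(g)\le L,\qquad \mathbb E\,e^{-tw_S(g)}\ge e^{-Lt^\alpha}.
$$

Put $\theta=2\alpha/(2+\alpha)$. Then $\theta\in[1/2,2/3]$ and $(2-\theta)\alpha/2=\theta$. Let $D$ denote the squared Hilbert distance on $\mathbb R\times K$.

**Theorem III.7.** *Under Condition III.6, there is $c=c(L,\alpha,\kappa)>0$ with the following property. Let $R\ge1$ and let $\chi\in\mathcal G^{1/\theta}_{c/R}(\mathbb R)$ be supported in $[-R^2,R^2]$. There is $C<\infty$ such that, for all $a\ge1$,*
$$
\chi(D)\ll Ce^{a^2/2}f_a(D),\qquad (\chi(D)-\chi(0))f_a(D)\ll Ca^{-1/4}f_a(D). \tag{4}
$$

**Lemma III.8.** *For $p>2$, the set $K=\{Q_\mu-m(\mu):\mu\in\mathcal W_{p,1}\}$ satisfies Condition III.6 with $\alpha=2/3$, that is, with $\theta=1/2$.*

The main step is to dominate the oscillating kernel $e^{-i\xi\|x-y\|^2/2}$ on $K$ by a fixed mixture of Gaussian kernels, at a cost $e^{C|\xi|^\theta}$. Since $\theta<1$, compactly supported functions can then be assembled from these kernels. This last idea is the classical non-quasianalytic functional calculus of Beurling and Domar [13].

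To obtain the domination, we use analytic continuation on sets of diameter about $|\xi|^{-1/4}$. We cut $K$ into such sets with a randomly shifted grid, a smooth version of the random binning of [14], applied after a Gaussian projection. Averaging over the grid gives back a radial kernel.

**Remark.** A set $K$ is *Gaussian bounded* if $\sup_S\mathbb E\,w_S<\infty$. By Jensen's inequality it then satisfies Condition III.6 with $\alpha=1$. So *every Gaussian bounded set carries radial tapers of arbitrarily small range*. This covers multidimensional distributions compared through a kernel mean embedding, provided that the Gaussian process of the embedding kernel has bounded paths.

## IV. Tapered Gaussian process regression

Let $Y$ be a centred Gaussian process on $\mathcal W_{p,M}$, $p>2$, with covariance $f_a(W_2^2)$. Let $\hat Y(\mu)$ be the Kriging predictor from distinct inputs $\mu_1,\dots,\mu_n$.

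**Corollary IV.1.** *For all $a,\kappa>0$ and $0<\varepsilon<1$, there is a taper $f$ such that the predictor $\tilde Y$ computed with the covariance $f(W_2^2)$ satisfies*
$$
\mathbb E(\tilde Y(\mu)-Y(\mu))^2\le\frac{1+\varepsilon}{1-\varepsilon}\,\mathbb E(\hat Y(\mu)-Y(\mu))^2
$$
*for every $n$ and all $\mu,\mu_1,\dots,\mu_n\in\mathcal W_{p,M}$.*

In the sampling scheme of [1], $\mu_i$ is carried by $[i,i+M]$, so $W_2(\mu_i,\mu_j)\ge|i-j|-M$. The tapered matrix then has a bandwidth independent of $n$ and is factorized in $O(n)$ operations. Sparsity alone could be obtained by tapering the difference of the means, but the covariance would then no longer be a function of $W_2$.

## V. Conclusion

On moment classes of order $p>2$, there are stationary Gaussian processes with any prescribed finite range of dependence. Positive definiteness forces Gevrey regularity of order two, and no more.

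The proofs do not give usable numerical values of $a$ and $b$ in (1). For $\beta=1$ they determine the critical $b$ up to a constant factor when $R\ge M$. Its exact value, and its order when $R$ is much smaller than $M$, remain open.

## Appendix: Proofs

The letter $C$ denotes a constant that may change from line to line. For $z\in\mathbb C$, an integer $q\ge2$ and $\lambda\ge1$, define on any subset of a Hilbert space
$$
G_z(x,y)=e^{-z\|x-y\|^2/2},\qquad P_\lambda=\int_\lambda^\infty G_v\,v^{-q}\,dv,\qquad P=P_1.
$$
Comparing mixing densities gives
$$
G_uP_\lambda\preceq(1+u)^qP_\lambda\quad(u\ge0),\qquad PP_\lambda\preceq2^{q+1}P_\lambda. \tag{5}
$$
Since $e^{y/2}=\sum_k2^{-k}y^k/k!$, we also have
$$
\inf_{k\ge0}k!\,y^{-k}\le2e^{-y/2}\qquad(y>0). \tag{6}
$$

The following estimate is proved in part C.

**Proposition A.1.** *Under Condition III.6, there is $C=C(L,\alpha,q)$ such that, for $\operatorname{Re}z>0$ and $\lambda\ge\max(1,|z|^2/\operatorname{Re}z)$,*
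$$
G_z\ll|z|^{-1/2}\exp\big(C|z|^\theta+C\lambda^{\alpha/2}\big)\,P_\lambda\qquad\text{on }\mathbb R\times K.
$$

### A. Proofs for Section III

**Proof of Theorem III.7.** Take $q=\lceil\kappa\rceil+1$, so that
$$
P_\lambda\preceq e^{a^2/(2\lambda)}f_a(D). \tag{7}
$$

*Step 1: domination of $\chi$.* The function $\Lambda(z)=\int\chi(s)e^{zs/2}ds$ is entire. Integrating by parts $k$ times and using (6), we obtain for $\operatorname{Re}z\ge0$
$$
|\Lambda(z)|\le C_\chi\exp\Big(\tfrac12R^2\operatorname{Re}z-\tfrac12\big(R|z|/(2c)\big)^\theta\Big). \tag{8}
$$
Let $\mathcal C$ be the contour $z(\xi)=R^{\theta-2}|\xi|^\theta+i\xi$, $\xi\in\mathbb R$. Between $\mathcal C$ and the imaginary axis we have $R^2\operatorname{Re}z\le(R|z|)^\theta$. For small $c$, Fourier inversion and Cauchy's theorem therefore give
$$
\chi(s)=\frac1{4\pi i}\int_{\mathcal C}\Lambda(z)e^{-zs/2}\,dz\qquad(s\ge0).
$$
It follows that
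$$
\chi_1(s):=\frac{\chi(s)-\chi(0)}s=-\frac1{8\pi i}\int_{\mathcal C}\Lambda(z)\int_0^ze^{-z's/2}\,dz'\,dz,
$$
where the inner integral runs along $\mathcal C$ and $\chi_1$ is extended continuously to $0$.

On $\mathcal C$ we have $|z|\le1+2|\xi|$ and $1+|z|^2/\operatorname{Re}z\le3(1+R|\xi|)^{2-\theta}$. Proposition A.1 yields
$$
G_{z(\xi)}\ll|z(\xi)|^{-1/2}e^{C(1+R|\xi|)^\theta}P,
$$
with $C$ independent of $R$ and $\chi$. The factor $|z|^{-1/2}$ is integrable along $\mathcal C$ near $0$. If $c$ is small enough in terms of $C$, then (8) makes both dominating integrals converge. Hence
$$
\chi(D)\ll C_\chi P,\qquad\chi_1(D)\ll C_\chi P.
$$
Together with (7), this proves the first claim.

*Step 2: comparison with $f_a$.* Constants may now depend on $\chi$, but not on $a$. Integration by parts gives $sf_a(s)=2\int_0^\infty e^{-vs/2}\rho_a'(v)\,dv$. Therefore
$$
(\chi(D)-\chi(0))f_a(D)=\chi_1(D)\cdot Df_a(D)\ll C\int_1^\infty G_v\,\eta(v)\,dv,
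$$
where $\eta(v)=\int_0^{v-1}|\rho_a'(y)|(v-y)^{-q}dy$. By scaling, $\int_0^\infty|\rho_a'(y)|e^{a^2/(4y)}dy=Ca^{-2-2\kappa}$, so
$$
\int_0^u|\rho_a'(y)|\,dy\le Ca^{-2}e^{-a^2/(4u)}. \tag{9}
$$

Set $v_0=a^{9/8}$ and suppose first that $v\ge v_0$. For $v/2\le y\le v$,
$$
|\rho_a'(y)|\le C(y^{-1}+a^2y^{-2})\rho_a(y)\le Ca^{-1/4}\rho_a(v).
$$
By (9), the values $y\le v/2$ contribute at most $Ca^{-2}v^{-q}e^{-a^2/(2v)}\le Ca^{-2}\rho_a(v)$ to $\eta(v)$. Thus $\eta(v)\le Ca^{-1/4}\rho_a(v)$.

Suppose now that $1\le v\le v_0$. Then (9) gives $\eta(v)\le Ce^{-a^{7/8}/4}$. Proposition A.1 with $z=v$ and $\lambda=a^{4/3}$, followed by (7), gives $G_v\preceq e^{Ca^{3/4}}f_a(D)$. Altogether,
$$
\int_1^\infty G_v\,\eta(v)\,dv\preceq C\big(a^{-1/4}+a^{9/8}e^{Ca^{3/4}-a^{7/8}/4}\big)f_a(D),
$$
which proves the second claim. ∎

**Proof of Lemma III.8.** We may assume that $p<\infty$. Fix $\gamma\in(1/p,1/2)$ and set
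$$
e_t=\mathbf 1_{(t,1)}-(1-t),\qquad u_t=\frac{e_t}{(t(1-t))^\gamma},\qquad T=\{0\}\cup\{u_t:0<t<1\}.
$$
Let $Q\in K$ have distribution function $F$. Subtracting the mean over $t$ from the identity $Q(t)=\int(\mathbf 1_{\{F(x)<t\}}-\mathbf 1_{\{x<0\}})\,dx$ gives $Q=\int e_{F(x)}\,dx$. Markov's inequality gives $F(x)(1-F(x))\le\min(1,|x|^{-p})$, so $\int(F(1-F))^\gamma dx\le C$. Hence $K\subset C\,\overline{\operatorname{conv}}\,T$.

We have $\|u_t\|=(t(1-t))^{1/2-\gamma}$. For $j\ge1$ and $s,t\in[2^{-j-1},2^{-j}]$, we have $\|u_t-u_s\|\le C2^{j\gamma}|t-s|^{1/2}$. This piece of $T$ is therefore covered by $1+C2^{-j(1-2\gamma)}\epsilon^{-2}$ balls of radius $\epsilon\le1$. The pieces with $j>C\log(2/\epsilon)$ lie in the ball centred at $0$. The same holds near $t=1$, so $C\epsilon^{-2}$ balls cover $T$.

Dudley's inequality [15] now bounds $\mathbb E\,w_S$ uniformly over finite $S\subset T$. Talagrand's small ball estimate (see [16]) states that covering numbers $O(\epsilon^{-2})$ imply $\mathbb P(w_S\le\epsilon)\ge e^{-C\epsilon^{-2}}$ for $\epsilon\le1$. Taking $\epsilon=t^{-1/3}$ gives $\mathbb E\,e^{-tw_S}\ge e^{-Ct^{2/3}}$. Both bounds pass to convex hulls, closures and dilates. ∎

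**Proof of Theorem III.1.** By dilation we may assume that $M=1$. The map $\mu\mapsto(m(\mu),Q_\mu-m(\mu))$ is an isometry from $\mathcal W_{p,1}$ onto $\mathbb R\times K$, with $K$ as in Lemma III.8. Apply the second part of (4), with $\bar R$ in place of $R$. ∎

**Proof of Proposition III.2.** Take finitely many pairs $(t,b)\in\mathbb R\times[0,\infty)^N$ with $|b|<M$, and consider the nondecreasing functions
$$
t+\sum_{l=1}^Nb_l\,\delta^{-l/2}\mathbf 1_{(1-\delta^l,1)}.
$$
As $\delta\to0$, the constant $1$ and the $N$ normalized indicators become orthonormal. For small $\delta$ these are therefore quantile functions of elements of $\mathcal W_{2,M}$, and in the limit $f((t-t')^2+|b-b'|^2)$ is positive definite. By approximation with step functions, $b$ may range over the nonnegative elements of $L^2(\mathbb R^d)$ of norm less than $M$.

Choose translated Gaussian bumps $b_x$, $x\in\mathbb R^d$, of norm $M/2$, such that $\|b_x-b_y\|^2=\varphi(|x-y|^2)$ with $\varphi(u)=M^2(1-e^{-u})/2$. Taking sums and differences of the values at $(0,b_x)$ and $(t,b_x)$, we see that
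$$
f(\varphi(|x-y|^2))\pm f(t^2+\varphi(|x-y|^2))
$$
are positive definite on every $\mathbb R^d$. By Schoenberg's theorem [5], both are completely monotone functions of $|x-y|^2$, hence analytic on $(0,\infty)$. Thus $f$ is analytic on $(t^2,t^2+M^2/2)$ for every $t$. ∎

**Proof of Theorem III.3.** It suffices to treat $p=\infty$. Note that $|f|\le f(0)$. Let $\Sigma=\epsilon_1+\dots+\epsilon_d$ be a sum of independent uniform signs.

*Step 1: a test on a cube.* We claim that, for $s\ge r^2/2$, $d\ge M/r$ and $0\le h\le Mr/(2d^2)$,
$$
\big|\mathbb E\,f(s+h\Sigma)e^{-i\pi\Sigma/4}\big|\le2^{-d/2}f(0). \tag{10}
$$
By the intermediate value theorem, there are $\gamma\in[0,M/(2d)]$ and $t\ge r/2$ with $t^2+\gamma^2=s$ and $2t\gamma/d=h$. Let $\mu_\epsilon$ and $\nu$ have quantile functions equal, on $((j-1)/d,j/d]$, to $Mj/d+\gamma\epsilon_j$ and $Mj/d-t$ respectively. These distributions belong to $\mathcal W_{\infty,M}$, and $W_2^2(\mu_\epsilon,\nu)=s+h\Sigma$.

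Let $Y$ be a centred process with covariance $f(W_2^2)$, and set
$$
Z=2^{-d}\sum_{\epsilon\in\{\pm1\}^d} e^{-i\pi\Sigma(\epsilon)/4}\,Y(\mu_\epsilon).
$$
The distance between $\mu_\epsilon$ and $\mu_{\epsilon'}$ depends only on the set $I$ of coordinates where $\epsilon$ and $\epsilon'$ differ. In the expansion of $\mathbb E|Z|^2$, the phases attached to a given $I$ sum to $2^d\prod_{j\in I}\cos(\pi/2)$. Only $I=\emptyset$ contributes, so $\mathbb E|Z|^2=2^{-d}f(0)$. The Cauchy–Schwarz inequality for $Z$ and $Y(\nu)$ gives (10).

*Step 2: Fourier decay.* Let $\zeta_0\in\mathcal G^{5/4}_1(\mathbb R)$ equal $1$ on $[r^2,R^2]$ and have compact support in $[3r^2/4,\infty)$. For large $\omega>0$, set
$$
h=\frac\pi{4\omega},\qquad d=\Big\lfloor\sqrt{2Mr\omega/\pi}\Big\rfloor,\qquad N=\Big\lfloor d\min\Big(\frac14,\frac r{2M}\Big)\Big\rfloor.
$$
Define $\mathcal M\zeta(s)=\mathbb E\,\zeta(s-h\Sigma)$, and put $\zeta=\sum_{j=0}^{N-1}(1-\mathcal M)^j\zeta_0$. Then
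$$
\zeta_0=\mathcal M\zeta+(1-\mathcal M)^N\zeta_0,\qquad\|\zeta\|_1\le2^N\|\zeta_0\|_1.
$$
All these functions are supported in $[r^2/2,\infty)$, because $Ndh\le r^2/4$. A change of variables and (10) give
$$
\Big|\int f(s)e^{-i\omega s}\mathcal M\zeta(s)\,ds\Big|\le2^{-d/2}f(0)\|\zeta\|_1\le C2^{-d/4}.
$$
Taylor's formula gives $\|(1-\mathcal M)u\|_1\le\frac12dh^2\|u''\|_1$. Consequently, for large $d$,
$$
\|(1-\mathcal M)^N\zeta_0\|_1\le C\big(Cd^{-3}N^{5/2}\big)^N\le2^{-d}.
$$
The Fourier transform of the real function $f\zeta_0$ is therefore $O(2^{-d/4})=O(e^{-\sqrt{Mr|\omega|}/8})$. Fourier inversion yields
$$
\|(f\zeta_0)^{(k)}\|_\infty\le C(2k+1)!\,\Big(\frac{64}{Mr}\Big)^k\le C\,k!^2\Big(\frac{300}{Mr}\Big)^k.
$$

Finally, suppose that $f$ vanishes on $[R^2,\infty)$, and take $r=R/2$. Taylor's formula at $R^2$ gives $|f(R^2-x)|\le Ck!\,(600x/(MR))^k$ for all $k$ and $0<x\le 3R^2/4$. Then (6) gives (3). ∎

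**Proof of Theorem III.4.** Take $\kappa=1/2$ and $c_p=c/2$, with $c$ as in the proof of Theorem III.1. Let $\zeta\in\mathcal G^2_{c_p/(M\bar R)}(\mathbb R)$ equal $1$ on $J$ and be supported in $(r^2,R^2)$. By Theorem III.1, there is a taper $f^*$ supported in $[0,r^2]$ with $f^*(W_2^2)\succeq\frac12f_a(W_2^2)$ for some large $a$. The first part of (4), after dilation, gives $(\phi\zeta)(W_2^2)\ll Cf^*(W_2^2)$. Thus $\phi\zeta+Cf^*$ is a taper, and it equals $\phi$ on $J$. ∎

**Proof of Corollary III.5.** The first assertion follows from (3).

For the second, let $\phi(x)=e^{-bx^{-\beta}}\mathbf 1_{\{x>0\}}$. Cauchy's estimate on a disc of radius $c_\beta x$, with $c_\beta$ small, gives
$$
|\phi^{(k)}(x)|\le k!\,(c_\beta x)^{-k}e^{-bx^{-\beta}/2}\le\big(C_\beta b^{-1/\beta}\big)^kk!^{1+1/\beta}.
$$
So $\phi\in\mathcal G^2_{C/b}$ if $\beta=1$, and $\phi\in\mathcal G^2_B$ for every $B>0$ if $\beta>1$. Multiply $\phi(R^2-s)/\phi(R^2)$ by a Gevrey cutoff, with a small constant, that equals $1$ on $[0,R^2]$ and vanishes for $s\le-R^2$. Theorem III.1 with $\kappa=1/2$ applies to this product. ∎

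### B. Proof for Section IV

**Proof of Corollary IV.1.** Fix $\chi$ as in Theorem III.1, and choose $t\ge1$ so that (2) holds with $ta$ in place of $a$. After dilation by $t$, (2) holds for $f_a$ and $\chi(\cdot/t^2)$ on $\mathcal W_{p,tM}\supset\mathcal W_{p,M}$. Take $f=f_a\,\chi(\cdot/t^2)$.

The mean square errors of any linear predictor under the two covariances have a ratio in $[1-\varepsilon,1+\varepsilon]$. Since $\tilde Y$ is the optimal linear predictor for $f$, the claim follows. ∎

### C. Technical lemmas and proof of Proposition A.1

In this part, constants depend only on $L$, $\alpha$ and $q$. The first lemma is an estimate of Phragmén–Lindelöf type.

**Lemma A.2.** *There is an absolute constant $C_0>2$ with the following property. Let $\Psi(s)=\sum_jb_je^{i\omega_js}$ be a finite sum with $\omega_j\in[-w,w]$. For every complex $s_0$ with $|s_0|\le1$,*
$$
|\Psi(s_0)|\le C\int_{\mathbb R\setminus(-2,2)}\big(1+e^{Cw}\mathbf 1_{\{|s|\le C_0\}}\big)|\Psi(s)|\,|s|^{1-2q}\,ds.
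$$

**Proof.** Let $N=2q+\lceil w\rceil$ and $u\in[1,2]$. The function $\Psi_u(s)=\Psi(us)(\sin s/s)^N$ is $O(e^{3N|\operatorname{Im}s|})$.

The map $\zeta\mapsto\zeta+1/\zeta$ sends the upper half-plane conformally onto $\mathbb C\setminus\{s\in\mathbb R:|s|\ge2\}$. In that half-plane, $|\operatorname{Im}(\zeta+1/\zeta)|\le\operatorname{Im}(\zeta-1/\zeta)$. Hence
$$
\Psi_u(\zeta+1/\zeta)\,e^{3iN(\zeta-1/\zeta)}
$$
is bounded and holomorphic there. The preimage of $s_0/u$ lies in a fixed compact subset of the open half-plane, and $|\sin s/s|\ge1/2$ on the unit disc. With $\sigma=x+1/x$, Poisson's formula therefore gives
$$
|\Psi(s_0)|\le C_1^N\int_{\mathbb R}|\Psi(u\sigma)|\,|\sigma|^{-N}\frac{dx}{1+x^2},
$$
where $C_1$ is absolute. Since $|\sigma|\ge2$, integration over $u\in[1,2]$ yields
$$
|\Psi(s_0)|\le\int_{|s|\ge2}|\Psi(s)|\,(C_0/|s|)^N\,ds.
$$
Treating $|s|\le C_0$ and $|s|>C_0$ separately gives the result. ∎

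Let $c$ be supported in a finite set $S$, and let $\ell$ be a complex-valued linear form on the span of $S$. Write
$$
\Psi_c(\ell)=\sum_{x,y}c(x)\overline{c(y)}e^{i\ell(x-y)}.
$$
This is nonnegative when $\ell$ is real, and $\mathbb E\,\Psi_c(sg)=G_{s^2}[c]$ for all $s\in\mathbb C$. The substitution $v=\lambda s^2$ gives, for $\lambda\ge1$,
$$
\int_{|s|\ge2}G_{\lambda s^2}\,|s|^{1-2q}\,ds\preceq\lambda^{q-1}P_\lambda. \tag{11}
$$

**Lemma A.3.** *Under Condition III.6, for $\lambda\ge1$ and any vector $h$, we have on $K$*
$$
1\preceq e^{C\lambda^{\alpha/2}}P_\lambda,\qquad e^{i\langle h,x-y\rangle}\preceq e^{C(1+\|h\|)^\theta}P.
$$

**Proof.** Apply Lemma A.2 to $s\mapsto\Psi_c(s\sqrt\lambda g)$ at $s_0=0$:
$$
e^{-C\sqrt\lambda\,w_S(g)}\Big|\sum_xc(x)\Big|^2\le C\int_{|s|\ge2}\Psi_c(s\sqrt\lambda g)\,|s|^{1-2q}ds.
$$
Taking expectations and using Condition III.6 and (11) proves the first bound.

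Let $T$ be the linear map that divides the component along $h$ by $\sqrt2$ and fixes $h^\perp$. The vector $(g(Tx))_{x\in S}$ has a smaller covariance matrix than $(g(x))_{x\in S}$. By Anderson's inequality (see [16]), $w_{TS}$ is stochastically smaller than $w_S$. So the first bound also holds on $TK$, with the same constant.

The density of $\mathcal N(\|h\|,v/2)$ is at most $\sqrt2e^{\|h\|^2/v}$ times that of $\mathcal N(0,v)$. Comparing spectral measures gives
$$
e^{i\langle h,x-y\rangle}G_v(Tx,Ty)\preceq\sqrt2\,e^{\|h\|^2/v}G_v(x,y).
$$
Multiplying the first bound on $TK$ by $e^{i\langle h,x-y\rangle}$, we obtain
$$
e^{i\langle h,x-y\rangle}\preceq\sqrt2\exp\big(C\lambda^{\alpha/2}+\|h\|^2/\lambda\big)P.
$$
Now take $\lambda=(1+\|h\|)^{2-\theta}$. ∎

In the next two lemmas, $\xi\in\mathbb R$ and $\tau=(1+|\xi|)^{1/2}$.

**Lemma A.4.** *Let $S$ be a finite set of diameter at most $\delta$, with $\mathbb E\,w_S\le2L$. Then $G_{i\xi}\ll e^{C(\tau+\tau^2\delta^2)}P$ on $S$.*

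**Proof.** Write $w=w_S$. We have $G_{i\xi}[c]=\mathbb E\,\Psi_c(s_0\tau g)$ with $s_0^2=i\xi/\tau^2$. Lemma A.2 and (11) give
$$
|G_{i\xi}[c]|\le C\tau^{2q}P[c]+C\sup_{2\tau\le|r|\le C_0\tau}\mathbb E\big[e^{C\tau w(g)}\Psi_c(rg)\big]. \tag{12}
$$
It remains to separate the two factors in the last expectation.

Let $g'$ be an independent copy of $g$. The event $\Omega=\{w(g')\le4L\}$ is independent of $g$ and has probability at least $1/2$. On $\Omega$, Lemma A.2 applied to $s\mapsto\Psi_c(r(g+sg'))$ at $0$ gives
$$
\Psi_c(rg)\le e^{C\tau}\int_{|s|\ge2}\Psi_c(r(g+sg'))\,|s|^{1-2q}ds.
$$
On $\Omega$ we also have $w(g)\le w(g-g'/s)+2L$ for $|s|\ge2$. The Gaussian processes $g-g'/s$ and $g+sg'$ are uncorrelated, hence independent. We restrict the expectation in (12) to $\Omega$, at the cost of a factor $2$, use these two bounds, and then drop the restriction. This bounds it by
$$
e^{C\tau}\int_{|s|\ge2}\mathbb E\big[e^{C\tau w(g-g'/s)}\big]\,G_{r^2(1+s^2)}[c]\,|s|^{1-2q}ds.
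$$

The function $w$ is $\delta$-Lipschitz, so Gaussian concentration gives $\mathbb E\,e^{tw(g)}\le e^{2Lt+t^2\delta^2/2}$ for $t\ge0$. Moreover, $g-g'/s$ has the law of $(1+s^{-2})^{1/2}g$. By (5) and (11), the last display is therefore at most $e^{C(\tau+\tau^2\delta^2)}P[c]$. Polarization concludes the proof. ∎

**Lemma A.5.** *Under Condition III.6, $G_{i\xi}\ll e^{C(1+|\xi|)^\theta}P$ on $K$.*

**Proof.** Let $c$ be supported in a finite set $S\subset K$, and let $k=\lceil\tau\rceil$. Let $\Gamma=(g_1,\dots,g_k)$ consist of independent copies of $g$. The matrix deviation inequality ([17]; [15, Thm. 9.1.1]) states that
$$
\mathbb E\max_{x,y\in S}\Big|\,|\Gamma(x-y)|-\sqrt k\,\|x-y\|\,\Big|\le C\,\mathbb E\,w_S.
$$
Hence this maximum is at most a constant on an event $\Omega$ of probability at least $1/2$.

*Step 1: a random partition.* Fix a smooth $\psi\ge0$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\psi(t-j)=1$. Let $U$ be uniform on $[0,1]^k$ and independent of $\Gamma$. For $n\in\mathbb Z^k$, set
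$$
\psi_n(x)=\prod_{j=1}^k\psi\big(\sqrt k\,g_j(x)+U_j-n_j\big),\qquad c_n=\psi_nc,\qquad S_n=S\cap\{\psi_n>0\}.
$$
Then $c=\sum_nc_n$. If $x,y\in S_n$, then $|\Gamma(x-y)|\le2$. So on $\Omega$, each $S_n$ has diameter at most $Ck^{-1/2}$.

By Sudakov's inequality [15], $S$ is covered by $e^{Ck}$ balls of radius $k^{-1/2}$ centred in $S$. Suppose that $\Omega$ holds and that $x\in S_n$ lies in the ball centred at $y$. Then $|\Gamma(x-y)|\le C$, so $|n-\sqrt k\,\Gamma(y)|\le C\sqrt k$. By a volume comparison, such a ball of $\mathbb R^k$ contains at most $C^k$ lattice points. So on $\Omega$, at most $e^{Ck}$ of the sets $S_n$ are nonempty.

*Step 2: two pieces.* Assume that $\Omega$ holds. Pick $x_n\in S_n$ and $x_{n'}\in S_{n'}$, and set $u=x_n-x_{n'}$ and $h=-\xi u$. Then
$$
G_{i\xi}(x,y)=e^{i\xi\|u\|^2/2}\,e^{i\langle h,x-y\rangle}\,G_{i\xi}(x-x_n,y-x_{n'}).
$$
The set $S'=(S_n-x_n)\cup(S_{n'}-x_{n'})$ has diameter at most $Ck^{-1/2}$ and satisfies $w_{S'}\le2w_S$. Apply Lemma A.4 on $S'$ to the translates of $e^{i\langle h,\cdot\rangle}c_n$ and $e^{i\langle h,\cdot\rangle}c_{n'}$. Since $P$ is translation invariant,
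$$
|G_{i\xi}[c_n,c_{n'}]|^2\le e^{C\tau}\,P[e^{i\langle h,\cdot\rangle}c_n]\;P[e^{i\langle h,\cdot\rangle}c_{n'}].
$$
Condition III.6 bounds the diameter of $K$, so $\|h\|\le C|\xi|$. Lemma A.3 and (5) then give $P[e^{i\langle h,\cdot\rangle}c_n]\le e^{C\tau^{2\theta}}P[c_n]$, and likewise for $n'$. We sum over $n$ and $n'$, and use the Cauchy–Schwarz inequality, Step 1 and $2\theta\ge1$. This gives
$$
|G_{i\xi}[c]|\le e^{C\tau^{2\theta}}\sum_nP[c_n]\qquad\text{on }\Omega. \tag{13}
$$

*Step 3: averaging.* The measure $\sigma(d\omega)=|\hat\psi(\omega)|^2d\omega/(2\pi)$ has mass $\int\psi^2\le1$ and finite moments of all orders. Averaging first over $U$ and then over $\Gamma$, we find
$$
\mathbb E\sum_n\psi_n(x)\psi_n(y)=\int_{\mathbb R^k}G_{k|\omega|^2}(x,y)\,\sigma^{\otimes k}(d\omega).
$$
By (5),
$$
\mathbb E\sum_nP[c_n]\le P[c]\int(1+k|\omega|^2)^q\,\sigma^{\otimes k}(d\omega)\le Ck^{2q}P[c].
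$$
The left side of (13) is deterministic and $\mathbb P(\Omega)\ge1/2$. Hence $|G_{i\xi}[c]|\le e^{C\tau^{2\theta}}P[c]$, and polarization concludes the proof. ∎

**Proof of Proposition A.1.** On $K$, write $G_z=G_{\operatorname{Re}z}\cdot G_{i\operatorname{Im}z}\cdot1$. Apply Lemma A.5, the first bound of Lemma A.3 and (5), all with $q+1$ in place of $q$:
$$
G_z\ll e^{C|z|^\theta+C\lambda^{\alpha/2}}\int_\lambda^\infty G_v\,v^{-q-1}dv\qquad\text{on }K.
$$
On $\mathbb R$, the kernel $G_z$ has spectral density $(2\pi z)^{-1/2}e^{-\omega^2/(2z)}$, and $\operatorname{Re}(1/z)\ge1/\lambda$. Thus, for $v\ge\lambda$,
$$
G_z\ll(\lambda/|z|)^{1/2}G_\lambda\preceq(v/|z|)^{1/2}G_v\qquad\text{on }\mathbb R.
$$
Multiply the two relations $\ll$, and then use the last comparison under the integral. Since $v^{-q-1/2}\le v^{-q}$, the proposition follows. ∎
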